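# Near-Optimal Quantum Query Bounds for Robust Training with a Stable Learner and a Dead Zone

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, He, Zhang, Gonon and Zhao reduce projected-gradient robust training to one quantum linear solve, assuming that a polynomial surrogate of the coupled attacker–learner map has a contractive Carleman lift. We determine the query cost when the attacker is kept exact and only the learner is stable. Suppose the learner has a bounded, non-expansive linear description with block-encoding access and memory time $\kappa$. Suppose also that all $m$ coordinates of the normalized attack gradient stay at least $\tau$ from zero. Then $T$ training steps take $\widetilde O(T\min\{\kappa\sqrt m/\tau,\ \tau^{-2}\})$ queries, for any model size. If the perturbation enters additively, $\kappa$ is replaced by $\sqrt\kappa$. Both bounds are optimal up to logarithms when $\tau\sqrt m$ is below an absolute constant and $\kappa$ exceeds a constant times $\log^3(1/\tau)$. In that range, solving the linear system again before every attack is optimal for $\kappa\le 1/(\tau\sqrt m)$. For larger $\kappa$, some sparse, strongly convex instances allow no quantum query speedup beyond logarithmic factors.

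## Introduction

Robust training alternates between an attacker, which perturbs the input along the sign of a gradient, and a learner, which updates the model on the perturbed input [1]. Each attack depends on all earlier updates, and each update depends on all earlier attacks. A quantum algorithm that stores the model in amplitudes must pay for this feedback.

Wang et al. [2] propose to pay for it once. They replace sign and clipping by polynomials, lift the resulting map, and solve a single horizon linear system. The cost is essentially the sparsity of that system times its condition number, which is at most linear in the number of steps. Their stability hypothesis concerns the lift of the whole surrogate, including the sign polynomial. They leave open how to control the exact nonsmooth dynamics over longer windows, and which model classes preserve the structure they need.

Nearby results do not settle these questions. Carleman algorithms for gradient descent [3] and for stable quadratic recurrences [4] involve no switching. Lower bounds for nonlinear equations exploit diverging trajectories [5, 6], and those for linear equations involve no feedback [7]. A fixed list of $M$ expectation values can be estimated to error $\varepsilon$ with $\widetilde O(\sqrt M/\varepsilon)$ state preparations, which is optimal at high precision [8, 9]. An attacker's list, however, is not fixed in advance. Adaptively chosen observables were studied in [10] with access to copies of one fixed state.

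Here we keep the sign and the projection exact and assume stability of the learner alone. Under a dead-zone condition, we give three algorithms and two lower bounds that together determine the query complexity up to logarithms, in the parameter range stated below. The answer depends on whether the perturbation only forces the learner or can also change its step matrix.

Results explains the bounds, Methods gives the formal theorem, and the Appendix contains the proofs.

## Results

**Theorem (Informal).** *Consider $T$ steps of exact projected-gradient robust training with an $m$-dimensional perturbation. Suppose the learner has a bounded linear description with block-encoding access, whose step matrices have norm at most $\rho\le1$. Suppose the attack gradient avoids $(-\tau,\tau)$ coordinatewise. Put $\kappa=\min\{T,(1-\rho)^{-1}\}$ and $\gamma=\tau\sqrt m$. Up to logarithms, the following numbers of queries suffice. They are also necessary if $\gamma$ is below a constant and $\kappa\gtrsim\log^3(1/\tau)$.*

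| Memory time | General coupling | Additive coupling |
|---|---|---|
| $\kappa\le\gamma^{-1}$ | $T\kappa\sqrt m/\tau$ | $T\sqrt{\kappa m}/\tau$ |
| $\gamma^{-1}\le\kappa\le\gamma^{-2}$ | $T/\tau^2$ | $T\sqrt{\kappa m}/\tau$ |
| $\gamma^{-2}\le\kappa$ | $T/\tau^2$ | $T/\tau^2$ |

For example, take $m=1$ and $\rho=1$. The cost grows as $T^2/\tau$ until $T=1/\tau$, and only then becomes linear in $T$. With additive coupling it grows as $T^{3/2}/\tau$ until $T=\tau^{-2}$.

> **Algorithmic summary**
>
> **1. Solve again.** Before each attack, solve the horizon system of the last $\widetilde O(\kappa)$ steps and estimate the $m$ gradient coordinates together.
>
> **2. Solve on dyadic blocks (additive coupling).** When a dyadic block of steps ends, estimate its effect on all gradients of the next block at once. A random adjoint trajectory gives a square-root saving in the block length.
>
> **3. Carry a coherent state.** Store the learner in a bosonic coherent state with $\widetilde O(\tau^{-2})$ particles. Affine updates act on it without postselection, and the dead zone lets each sign be read with negligible disturbance.

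### Why the attacker loop cannot be merged

In the hard instance, the learner spends about $\kappa$ steps computing a table whose entries are signs of small Fourier coefficients. The attacker then follows a chain of pointers through the table, using its perturbations to permute the learner's coordinates.

A fixed set of entries could be read with a square-root saving. We prove that a chain cannot, even by an algorithm that queries the underlying data bits directly. This bit-query form is what allows the costs of the learner, the chain and the $m$ attack coordinates to multiply.

### Instances without a quantum speedup

The hard instances have $n=\widetilde O(\tau^{-2})$ parameters and two-sparse step matrices. For $\kappa\ge\gamma^{-1}$, the general lower bound is therefore $\widetilde\Omega(nT)$, while classical forward iteration reads $O(nT)$ entries. This already happens with a one-dimensional perturbation and $T=\widetilde\Theta(\sqrt n)$. If the attack sequence were supplied in advance, $\widetilde O(\kappa)$ queries would suffice.

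## Discussion

The lower bounds do not contradict [2]. Its contractivity hypothesis concerns a different lift, and we do not claim that either set of hypotheses contains the other.

They do limit extensions of that result to stable learners facing an exact attacker. No choice of surrogate, cutoff or solver gives a cost of $\mathrm{poly}(\kappa,1/\tau,\log T,\log n)$ on this class. At $\rho=1$, a cost linear in $T$ is attainable, and its best possible coefficient is $\widetilde\Theta(\tau^{-2})$.

Three limitations remain. First, we count queries and make no claim about gate complexity. Second, the stable linear description and the dead zone are assumptions, and the hard losses are constructed for the proof. Third, our general hard instance lets a perturbation change the step matrix by a matrix of high rank. Low-rank changes lie between the two cases solved here and remain open.

## Methods

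### Exact training and a linear description of the learner

Let $\mathcal L_t(\delta,u)$ be the loss at step $t$, with $\delta\in\mathbb R^m$ and $u\in\mathbb R^n$. The radius $\epsilon$ and the step sizes are known. Starting from $\delta_0=0$, training is

$$
\begin{aligned}
g_t&=\nabla_\delta\mathcal L_t(\delta_t,u_t),\\
\delta_{t+1}&=\operatorname{clip}\big(\delta_t+\eta_{\delta,t}\operatorname{sign}g_t,\,-\epsilon,\,\epsilon\big),\\
u_{t+1}&=u_t-\eta_{u,t}\nabla_u\mathcal L_t(\delta_{t+1},u_t),\qquad 0\le t<T.
\end{aligned}\tag{1}
$$

A *linear description* is a real recurrence, of any finite dimension, driven by this exact attack sequence:

$$
y_{t+1}=B_t(\delta_{t+1})\,y_t+c_t(\delta_{t+1}),\qquad 
\hat g_t=C_t(\delta_t)\,y_t+d_t(\delta_t).\tag{2}
$$

The first $n$ coordinates of $y_t$ represent $u_t$. One may take $y_t=u_t$ when (2) holds directly. Alternatively, $y_t$ may be a truncated Carleman lift of the learner step, with $\delta$ treated as a parameter. Any truncation error in $y_T$ then carries over to the output.

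The coupling is *additive* if $B_t$ and $C_t$ do not depend on $\delta$. The affine-gradient specialization in [2] has this form.

### Hypotheses and oracle model

A unitary *block-encodes* a matrix if the matrix is a specified submatrix of it. Vectors are one-column matrices.

- **(A1) Stable learner.** $\|B_t(\delta)\|\le\rho\le1$ and $\|C_t(\delta)\|\le1$, and $\|y_t\|\le1$ along the run.
- **(A2) Dead zone.** Along the run, $\hat g_{t,i}\operatorname{sign}(g_{t,i})\ge\tau$ for all $t,i$.
- **(A3) Access.** A query applies a block-encoding of one of $B_t(\delta)/s$, $C_t(\delta)/s$, $c_t(\delta)/s$, $d_t(\delta)/s$, $y_0/s$. Inverses and controls are allowed. The labels $(t,\delta)$ may be in superposition, with $\delta$ ranging over the finitely many perturbations reachable by some sign sequence.

Row and column sparse access, together with state preparation for the vectors, implies (A3) [11]. Condition (A2) is the counterpart of the dead-zone condition in [2], with the margin normalized by $\|C_t\|\le1$. It forces $m\le(1+s)^2\tau^{-2}$.

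We treat $s\ge1$ as a constant; the upper bounds are polynomial in it. The notation $\widetilde O$ hides powers of logarithms of $T$, $1/\tau$ and any displayed output parameters. It hides no dependence on the dimension of $u$ or $y$.

### Formal theorem statement

**Theorem 1.** *Let $T,m\ge1$, $0\le\rho\le1$, $0<\tau\le\frac12$ and $\kappa=\min\{T,(1-\rho)^{-1}\}$. Define*

$$
Q_{\rm gen}=T\min\Big\{\frac{\kappa\sqrt m}{\tau},\frac1{\tau^2}\Big\},\qquad
Q_{\rm add}=T\min\Big\{\frac{\sqrt{\kappa m}}{\tau},\frac1{\tau^2}\Big\}.
$$

1. ***Upper bounds.*** *Under (A1)–(A3), a quantum algorithm outputs the exact sequence $\delta_1,\dots,\delta_T$ with probability at least $9/10$ using $\widetilde O(Q_{\rm gen})$ queries. With additive coupling, $\widetilde O(Q_{\rm add})$ queries suffice.*

2. ***Readout.*** *Given this sequence, $y_T/12$ can be block-encoded to error $\xi$ with $O(\kappa\,\mathrm{polylog}(1/\xi))$ queries. Any $k$ specified coordinates of $y_T$ can all be estimated to error $\varepsilon$, with probability at least $9/10$, using $\widetilde O(\kappa\sqrt k/\varepsilon)$ queries.*

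3. ***Lower bounds.*** *There are absolute constants $\gamma_0,C_0>0$ with the following property. If $\tau\sqrt m\le\gamma_0$ and $\kappa\ge C_0\log^3(1/\tau)$, there is a family satisfying (A1)–(A3), with $y_t=u_t$, in which $u_T\in\{a\mathbf e_1,a\mathbf e_2\}$ for a known $a\in[\frac14,\frac12]$. Deciding which holds, with probability $2/3$, requires $\Omega(Q_{\rm gen}/\log^8(1/\tau))$ queries. There is also such a family with additive coupling that requires $\Omega(Q_{\rm add})$ queries.*

4. ***Form of the hard instances.*** *Both families have $n=O(\tau^{-2}\log^2(1/\tau))$. Each loss is affine in $\delta$ and strongly convex in $u$ for $\|\delta\|_\infty\le\epsilon$. It is a cubic polynomial in the first family and a quadratic polynomial in the second. Every attack step maximizes the loss exactly. The matrices have at most two nonzero entries per row and column, and the lower bounds also hold with sparse access to these entries.*

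Items 1 and 2 are proved in Appendices A and B, and items 3 and 4 in Appendices C and D.

## Appendix A. Algorithms based on horizon solves

### A.1 Block-encoding tools

We use the following facts from [11]. Adjoints, products and linear combinations of block-encoded matrices can be block-encoded. From a block-encoding of $X$ one can also block-encode, to error $\xi$:

- **(S1)** the projector onto $\ker X$, with $O(\theta^{-1}\log(1/\xi))$ uses, if the nonzero singular values of $X$ are at least $\theta$;
- **(S2)** $1/(6X)$, with $O(\log(1/\xi))$ uses, if $X$ is a scalar in $[\frac13,1]$;
- **(S3)** $e^{\mathrm i\theta X}$, with $O(|\theta|+\log(1/\xi))$ uses, if $X$ is Hermitian.

The circuits do not otherwise depend on $X$. An error $\xi$ in $X$ changes the result of such a circuit with $q$ uses by $O(q\sqrt\xi)$. We therefore take all internal errors inverse-polynomially small, at logarithmic cost.

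### A.2 The endpoint of a bounded trajectory

The next proposition uses the kernel formulation of linear solving [12].

**Proposition A.1.** *Let $z_0=0$ and $z_j=A_jz_{j-1}+f_j$ for $1\le j\le L$, where $\|A_j\|\le1$ and $\|z_j\|\le1$. Given block-encodings of $A_j/s$ and $f_j/s$ controlled on $j$, one can block-encode $z_L/6$ to error $\xi$ with $O(sL\,\mathrm{polylog}(1/\xi))$ uses.*

*Proof.* With $w_0=0$, define

$$
X(a,w_1,\dots,w_L,w_*)=\Big(\big(w_j-A_jw_{j-1}-af_j/\sqrt L\big)_{j=1}^L,\ \ w_*/\sqrt L-w_L\Big).
$$

The column $(f_j/\sqrt L)_j$ is obtained from a uniform superposition over $j$. Hence $O(1)$ uses block-encode $X$ with normalization $O(s)$. The kernel of $X$ is spanned by

$$
\psi=(1,z_1/\sqrt L,\dots,z_L/\sqrt L,z_L),\qquad 1\le\|\psi\|^2\le3.
$$

For any right-hand side $r$, the solution with $a=0$ has $\|w_j\|\le\sqrt L\|r\|$ and $\|w_*\|\le\sqrt{L(L+1)}\|r\|$. Its norm is at most $2L\|r\|$. Thus $X$ is onto, and its nonzero singular values are at least $1/(2L)$.

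By (S1) we obtain $\psi\psi^\top/\|\psi\|^2$. This matrix contains the blocks $z_L/\|\psi\|^2$ and $1/\|\psi\|^2$. Apply (S2) to the second block and multiply by the first. ∎

### A.3 Estimating many future gradients

**Proposition A.2.** *Let $z$ be real with $\|z\|\le2$, and let $z/12$ be block-encoded at cost $q_0$. Let $A_j$ and $C_j$ be real matrices of norm at most $1$, accessible as above, where each $C_j$ has $m$ rows. Then all entries of*

$$
h_j=C_jA_j\cdots A_1z,\qquad 0\le j<L,
$$

*can be estimated to error $\varepsilon$, with probability $1-\xi$, using $\widetilde O\big((q_0+L)\sqrt{mL}\,\varepsilon^{-1}\log(1/\xi)\big)$ queries.*

*Proof.* We use Jordan's gradient method [13], applied to a function that is correct on most grid points as in [14]. Let $G$ be the symmetric grid of $D$ points with spacing $1/D$ in $(-\frac12,\frac12)$, where $D=\Theta(1/\varepsilon)$. For $x=(x_0,\dots,x_{L-1})\in G^{mL}$, define the adjoint trajectory

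$$
\lambda_{L-1}=C_{L-1}^\top x_{L-1},\qquad \lambda_j=A_{j+1}^\top\lambda_{j+1}+C_j^\top x_j .
$$

Then $\langle\lambda_0,z\rangle=\langle x,h\rangle$.

For uniform $x$ we have $\mathbb E\|\lambda_j\|^2\le mL$. Changing one coordinate of $x$ changes $\|\lambda_j\|$ by at most $1$. By McDiarmid's inequality and a union bound, there is $\Lambda=\Theta(\sqrt{mL\log 2L})$ such that $\max_j\|\lambda_j\|\le\Lambda$ for all but a $10^{-4}$ fraction of $x$.

Run Proposition A.1 on $\lambda_j/\Lambda$, controlled on $x$. Multiply the adjoint of the result by $z/12$ and take the real part. At cost $\widetilde O(q_0+L)$, this block-encodes a real scalar that equals $\langle x,h\rangle/(72\Lambda)$ for all good $x$.

Apply (S3) for time $O(D\Lambda)$ to the uniform superposition over $x$. The result is within $0.03$ of the product state proportional to

$$
\sum_x e^{2\pi\mathrm i D\langle x,h\rangle/8}|x\rangle .
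$$

An inverse Fourier transform on coordinate $(j,i)$ performs phase estimation of $h_{j,i}/8\in[-\frac14,\frac14]$. For a suitable constant in $D$, each estimate of $h_{j,i}$ has error at most $\varepsilon$ with probability at least $3/4$. Take medians over $O(\log(mL/\xi))$ runs. ∎

### A.4 The two solve-based algorithms

Set $y_{-1}=0$, $B_{-1}=0$ and $c_{-1}=y_0$. For $a\le b$, let

$$
\Phi_{b,a}=B_{b-1}(\delta_b)\cdots B_a(\delta_{a+1}),\qquad z_{a,b}=y_b-\Phi_{b,a}y_a .
$$

Thus $z_{a,b}$ is the state reached at time $b$ by starting (2) from zero at time $a$. It satisfies

$$
\|z_{a,b}\|\le2,\qquad y_b=z_{-1,b},\qquad z_{a,b}=z_{a',b}+\Phi_{b,a'}z_{a,a'}\quad(a\le a'\le b).\tag{3}
$$

For $\xi\le\frac12$, put $L_0=\lceil\kappa\ln(2/\xi)\rceil+1$. Every product of at least $L_0$ consecutive step matrices in the window has norm at most $\xi/2$. By (3), replacing $a$ with $\max\{a,b-L_0\}$ changes $z_{a,b}$ by at most $\xi$.

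Once $\delta_1,\dots,\delta_b$ are known, Proposition A.1 therefore block-encodes $z_{a,b}/12$ at cost

$$
O\big(\min\{b-a,\kappa\}\,\mathrm{polylog}(1/\xi)\big).\tag{4}
$$

Together with Proposition A.2 for $L=1$, this proves item 2 of Theorem 1.

**Proposition A.3.** *Under (A1)–(A3), the attack sequence can be found with probability at least $9/10$ using $\widetilde O(T\kappa\sqrt m/\tau)$ queries. With additive coupling, $\widetilde O(T\sqrt{\kappa m}/\tau)$ queries suffice.*

*Proof.* By (A2), it suffices to estimate $\hat g_0,\hat g_1,\dots$ in order, each to error $\tau/2$ per coordinate. Give every call to Proposition A.2 failure probability $1/(20T)$. The term $d_t(\delta_t)$ costs $\widetilde O(\sqrt m/\tau)$ queries by that proposition.

**General coupling.** At time $t$, apply Proposition A.2 with $L=1$ to $C_t(\delta_t)z_{-1,t}$. By (4), this costs $\widetilde O(\kappa\sqrt m/\tau)$.

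**Additive coupling.** We use the dyadic schedule familiar from Volterra equations [15]. For $b\ge0$, let $w(b)$ be the largest power of two dividing $b+1$. Starting at $b=t$, repeatedly replace $b$ by $b-w(b)$ until $-1$ is reached. By (3),

$$
C_ty_t=\sum_b C_t\Phi_{t,b}\,z_{b-w(b),b}.
$$

The sum has at most $\log_2T+1$ terms, each with $b\le t<b+w(b)$. We estimate each term, and $d_t$, to error $\varepsilon=\tau/(2\log_2T+4)$. Taking $\xi\le\varepsilon$, terms with $t-b\ge L_0$ may be replaced by zero.

The matrix $C_t\Phi_{t,b}$ does not depend on the attacks. So at time $b$, one call to Proposition A.2 with $L\le\min\{w(b),L_0\}$ estimates every remaining term with index $b$. By (4), this call costs $\widetilde O(\min\{w(b),L_0\}^{3/2}\sqrt m/\tau)$.

At most $T/2^j$ indices $b<T$ have $w(b)=2^j$. Each of the $O(\log 2T)$ scales therefore costs $\widetilde O(T\sqrt{L_0m}/\tau)$. ∎

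## Appendix B. The coherent-state algorithm

### B.1 Paying only for the queried amplitude

Regard the oracles in (A3), with their inverses, as one unitary $O$. Consider a circuit $U_qO\cdots OU_0$ in which each call acts only on a designated query subspace. Let $v_j$ be the component in that subspace just before call $j$. The *Las Vegas cost* on the given input is $\sum_j\|v_j\|^2$.

The following result is due to Belovs and Yolcu [16]; see also [17]. We include the short proof.

**Proposition B.1.** *For every $Q$, such a circuit can be converted into one with $Q$ queries. On any oracle and unit input of Las Vegas cost at most $\mathsf L$, the output changes by at most $2\sqrt{\mathsf L/Q}$.*

*Proof.* Adjoin $q$ copies of the query subspace as direct summands, called slots. Let $S$ be the circuit with call $j$ replaced by a swap of the query subspace with slot $j$. Then $S$ makes no queries, and for $v=\bigoplus_jv_j$,

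$$
S(\psi_{\rm in}\oplus Ov)=\psi_{\rm out}\oplus v.
$$

Split the input into $Q$ summands $\psi_{\rm in}/\sqrt Q$, and suppose the slots hold $v/\sqrt Q$. For each summand in turn, make one query on all slots and apply $S$. This converts every summand and restores the slots. Starting with empty slots causes error at most $2\|v\|/\sqrt Q$. ∎

We must apply $B_t$ itself, although the oracle supplies $B_t/s$. This is cheap in Las Vegas cost.

**Proposition B.2.** *Let $\|B\|\le1$ and let $B/s$ be block-encoded. There is a circuit $W$ with $\mathrm{poly}(s/\xi)$ calls that block-encodes a matrix $\widetilde B$ with $\|\widetilde B-B\|\le\xi$. Its Las Vegas cost is $O(s\log(1/\xi))$ on every unit input with zero ancillas.*

*Proof.* The Fourier series of the triangle wave, familiar from M. Riesz's interpolation formula, gives

$$
x=\sum_{k\in2\mathbb Z+1}p_k\,e^{\mathrm ik\pi(x-1)/2}\quad(|x|\le1),\qquad p_k=\frac4{\pi^2k^2},\qquad\sum_kp_k=1.
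$$

Apply this to the Hermitian matrix with off-diagonal blocks $B$ and $B^\dagger$. Keep $|k|\le k_0=O(1/\xi)$ and renormalize the weights. Prepare $\sum_k\sqrt{p_k}|k\rangle$, implement the $k$th exponential by (S3), and undo the preparation.

Branch $k$ makes $O(s|k|+\log(1/\xi))$ calls and otherwise stays outside the query subspace. Since $\sum_{|k|\le k_0}p_k|k|=O(\log k_0)$, the cost follows. ∎

### B.2 Carrying the learner through the window

We encode vectors in coherent states, as in [18]. For $v$ in a finite-dimensional space of modes, set

$$
|v\rangle_{\rm c}=e^{-\|v\|^2/2}\bigoplus_{k\ge0}v^{\otimes k}/\sqrt{k!}.
$$

We use these standard properties.

- $|v\oplus w\rangle_{\rm c}=|v\rangle_{\rm c}\otimes|w\rangle_{\rm c}$, and the particle number of $|v\rangle_{\rm c}$ is Poisson with mean $\|v\|^2$.
- Displacement by $w$ maps $|v\rangle_{\rm c}$ to $|v+w\rangle_{\rm c}$, up to a phase.
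- The position quadratures are independent Gaussians with means $\operatorname{Re}v_i$ and variance $1/4$.
- The operator $\Gamma(U)$ that applies $U$ to each particle maps $|v\rangle_{\rm c}$ to $|Uv\rangle_{\rm c}$. Its Las Vegas cost is $\|v\|^2$ times that of $U$ on $v/\|v\|$.

**Proposition B.3.** *Under (A1)–(A3), the attack sequence can be found with probability at least $9/10$ using $\widetilde O(T/\tau^2)$ queries.*

*Proof.* **Step 1. The circuit.** Put $\xi=\tau/(2T)$ and $\alpha^2=C_1s^2\tau^{-2}\ln(2sT/\tau)$, for a large constant $C_1$. Define $\tilde y_t$ by (2), with $B_t$ replaced by the matrix $\widetilde B_t$ of Proposition B.2. Since $\|\widetilde B_t\|\le1$ and $\|y_t\|\le1$,

$$
\|\tilde y_t-y_t\|\le t\xi\le\tau/2 .
$$

The ideal state at time $t$ is $|\delta_1,\dots,\delta_t\rangle|\alpha\tilde y_t\rangle_{\rm c}$, in a product with modes that are no longer used. Each of the following operations uses fresh vacuum modes as ancillas.

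(a) Adjoin one mode in the state $|\alpha\rangle_{\rm c}$. Apply $\Gamma(U)$, where $U$ block-encodes $[\,C_t(\delta_t)\ \ d_t(\delta_t)\,]/(2s)$. Copy the signs of the $m$ output quadratures into a new register, and undo $\Gamma(U)$. Compute $\delta_{t+1}$ from these signs.

(b) Apply $\Gamma(W)$ for the matrix $B_t(\delta_{t+1})$. The learner modes now hold $|\alpha\widetilde B_t\tilde y_t\rangle_{\rm c}$, in a product with the other modes.

(c) Let $V$ block-encode $c_t(\delta_{t+1})/s$. Apply $\Gamma(V)^{-1}$, displace by the known vector $\alpha s|0\rangle$, and apply $\Gamma(V)$. This displaces by $\alpha sV|0\rangle$, so it adds $\alpha c_t$ to the learner modes.

The initial state $|\alpha y_0\rangle_{\rm c}$ is prepared from the vacuum as in (c).

**Step 2. Error.** By (A2), each quadrature in (a) has a mean of the correct sign and of magnitude at least $\alpha\tau/(4s)$. After (a), the state is thus within $2\sqrt m\,e^{-\alpha^2\tau^2/(16s^2)}$ of the state with all signs correct and the coherent state unchanged.

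Let each $\Gamma$ act only when its modes contain at most $K=\lceil8(s+2)^2\alpha^2\rceil$ particles. On ideal inputs the mean particle number is at most $(s+2)^2\alpha^2$, so the excluded probability is at most $e^{-\alpha^2}$.

The circuit now has $q\le C_1\mathrm{poly}(sT/\tau)$ calls. Between operations, its state is within

$$
\zeta=O\big(T\sqrt m\,e^{-\alpha^2\tau^2/(16s^2)}\big)
$$

of the ideal state. For large $C_1$ we have $\zeta\le0.01$ and $q\zeta^2\le1$. All ideal states have Poisson particle-number tails, so the oracle-free gates can also be truncated to finite dimension with negligible error.

**Step 3. Cost.** On ideal inputs, the operations have total Las Vegas cost $\mathsf L_0=O(T\alpha^2\log(1/\xi))$. The queried components depend linearly on the input, so the actual cost is at most $2\mathsf L_0+2q\zeta^2=\widetilde O(T/\tau^2)$. Apply Proposition B.1 with error $0.01$ and measure the attack registers. ∎

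Propositions A.3 and B.3 prove item 1 of Theorem 1.

## Appendix C. Pointer chasing through Fourier signs

### C.1 The problem

Let $\nu$ be a large integer and put

$$
p=2^\nu,\qquad \ell=4\nu,\qquad b=\ell\nu,\qquad k=\ell pb,\qquad \beta=\frac1{\nu\sqrt k}.
$$

Let $N$ be the power of two in $[k\nu^4,2k\nu^4)$. In this appendix, $o(1)$ refers to $\nu\to\infty$.

A *memory* $z\in\{\pm1\}^k$ consists of $\ell$ tables of $p$ cells. Each cell holds an element of the group $\Sigma=\{\pm1\}^b$. An element of $\Sigma$ is also a *pointer*: its $\ell$ groups of $\nu$ bits address one cell in each table.

The chase starts from the all-ones pointer $\pi_0$. Round $r+1$ reads the $\ell$ cells addressed by $\pi_r$ and sets $\pi_{r+1}$ to the product of their contents. The *transcript* is the list of bits read in $R$ rounds.

Label the $k$ memory bits by distinct elements $i\in\mathbb F_2^{\log_2N}$. The first $\nu$ coordinates of a label give the cell address, and the others specify the table and the position in the cell. For an input $x\in\{\pm1\}^N$, write

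$$
\chi_i(a)=(-1)^{i\cdot a},\qquad \hat x(i)=\frac1N\sum_ax_a\chi_i(a).
$$

We promise that $|\hat x(i)|\ge\beta/2$ for all $k$ labels. The memory of $x$ is $(\operatorname{sign}\hat x(i))_i$. Write $\mathsf Q$ for bounded-error quantum query complexity with bit queries.

**Proposition C.1.** *For all sufficiently large $\nu$ and all integers $1\le R\le\sqrt p$, some product $F$ of transcript bits, viewed as a partial Boolean function of $x$, satisfies $\mathsf Q(F)\ge R\sqrt p/(2\nu^2)$.*

The proof adapts Zhandry's compressed oracle [19] and its application to hash chains [20]. The new difficulty is that a single query to $x$ acts on every cell.

### C.2 Proof of Proposition C.1

Steps 1–5 show that no algorithm with $q\le R\sqrt p/\nu^2$ queries outputs the transcript with probability $1/9$ on all promised inputs. Note that $q\le p/\nu^2$.

**Step 1. The input distribution.** Draw $z$ uniformly and put $\phi_a=\beta\sum_iz_i\chi_i(a)$. Given $z$, draw the bits $x_a$ independently with means $\sin\phi_a$. Write $z_S=\prod_{j\in S}z_j$. Expanding $e^{\mathrm i\phi_a}$ as a product gives

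$$
\mathbb E[\hat x(i)\mid z]=\sum_{|S|\text{ odd},\ \bigoplus S=i}(-1)^{(|S|-1)/2}\sin^{|S|}\!\beta\,\cos^{k-|S|}\!\beta\ z_S .
$$

The coefficient of $z_i$ is at least $0.9\beta$, because $k\beta^2=\nu^{-2}$. Let $G_i$ be the sum of the other terms. At most $k^{j-1}/j!$ sets of size $j$ have sum $i$. Bonami's inequality $\|\sum_Sa_Sz_S\|_\nu^2\le\sum_S(\nu-1)^{|S|}a_S^2$ [21] gives

$$
\|G_i\|_\nu^2\le\sum_{j\ge3}\frac{\nu^j\beta^{2j}k^{j-1}}{j!}\le\frac{\beta^2}{\nu}.
$$

Hence $\Pr[|G_i|>\beta/5]\le(5/\sqrt\nu)^\nu=o(1/k)$. By Hoeffding's inequality, $\hat x(i)$ differs from its conditional mean by more than $\beta/5$ with probability at most $2e^{-\nu^2/50}=o(1/k)$.

So with probability $1-o(1)$, the input satisfies the promise and its memory is $z$. It suffices to bound the probability of outputting the transcript of $z$.

**Step 2. Purification.** Use phase queries, with one null index to allow controls. Let $Y,Z$ be Pauli matrices. Given $z$, purify $x_a$ by a qubit in the state $e^{\mathrm i\phi_aY/2}|+\rangle$, in which $Z$ has mean $\sin\phi_a$. A query to $a$ applies $Z_a$.

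Change basis on each such qubit by $e^{-\mathrm i\phi_aY/2}$. The qubits now start in $|+\rangle$, and a query to $a$ applies $Z_ae^{\mathrm i\phi_aY_a}$. Also purify $z$ by a uniform superposition. A query is then $e^{\mathrm iH}$ followed by a unitary that does not act on the $z$ register, where

$$
H=\sum_a|a\rangle\langle a|\otimes Y_a\otimes\phi_a(z).
$$

Fix the query index and the eigenvalue of $Y_a$. On that subspace, $H=\sum_jh_j$ is a sum over cells. Each $h_j$ is diagonal on cell $j$, has mean zero over $\Sigma$, and satisfies

$$
\|h_j\|\le b\beta=(\nu p)^{-1/2}=:\theta .
$$

Add a basis state $|\bot\rangle$ to each cell. Let $|u\rangle$ be uniform over $\Sigma$, and put $|w\rangle=|\bot\rangle-|u\rangle$. The unitary $\mathsf S=I-|w\rangle\langle w|$ swaps $|u\rangle$ and $|\bot\rangle$. Apply it to every cell. The basis states are now *databases*, whose cells are filled or empty ($\bot$), and the initial database is empty.

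Setting $h_j|\bot\rangle=0$ and using $\langle u|h_j|u\rangle=0$, we obtain

$$
\mathsf Sh_j\mathsf S=h_j+E_j+E_j^\dagger,\qquad E_j=h_j|u\rangle\langle w|.\tag{5}
$$

**Step 3. Most cells stay empty.** Let $\Pi$ project onto databases with fewer than $\ell p/2$ filled cells. We claim that the joint state $\psi$ satisfies

$$
\|(I-\Pi)\psi\|\le e^{-p}\tag{6}
$$

at all times, including after a partial query $e^{\mathrm i\vartheta H}$ with $0\le\vartheta\le1$.

After $q'<q$ queries, the algorithm's state on input $x$ is $\sum_{|S|\le q'}x_S\psi_S$ with $\|\psi_S\|\le1$ [22]. Substitute $Z_ae^{\mathrm i\phi_aY_a}$ for $x_a$, apply the partial query, and expand in the eigenprojectors of the $Y_a$. As a function of $z$, the state is a sum of at most $(2N+1)^q$ terms. Each is $e^{\mathrm i\langle\omega,z\rangle}$ times a fixed vector of norm at most $1$.

Here $\omega_i=\beta\sum_at_a\chi_i(a)$, where at most $q$ of the $t_a$ are nonzero and $|t_a|\le2$. By Parseval's identity, $\|\omega\|^2\le4q\beta^2N\le8p$.

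The squared moduli of the Walsh coefficients of $e^{\mathrm i\langle\omega,z\rangle}$ form the law of a random set $S$ that contains each $i$ independently with probability $\sin^2\omega_i$. Thus $\mathbb E\,2^{|S|}\le e^{8p}$. The part of degree at least $\ell p/2=2\nu p$ therefore has norm at most $e^{4p}2^{-\nu p}$.

After $\mathsf S$ is applied to every cell, a Walsh character of degree $j$ has at most $j$ filled cells. The left side of (6) is at most $(2N+1)^qe^{4p}2^{-\nu p}$. Since $q\ln(2N+1)=O(p/\nu)$, the claim follows.

**Step 4. One query makes little progress.** Let $\mathsf P$ be the diagonal operator that counts how many rounds, up to $R$, can be completed using the filled cells. It commutes with every $h_j$. By (5), the derivative of $\langle\mathsf P\rangle$ during a query has magnitude at most

$$
2\,\Big|\Big\langle\psi\Big|\sum_j[\mathsf P,E_j]\Big|\psi\Big\rangle\Big| .\tag{7}
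$$

The operator in (7) has norm at most $3\ell pR\theta$. By (6), replacing $\psi$ with $\Pi\psi$ changes its expectation by at most $\theta$.

Fix a cell $j$ and the contents $\mathcal D$ of all other cells, fewer than $\ell p/2$ of which are filled. Let $r$ be the progress when $j$ is empty. Call $(j,\mathcal D)$ *critical* if $r<R$ and $j$ is the only empty cell addressed by $\pi_r$. If the pair is not critical, progress does not depend on cell $j$, and the commutator vanishes on this block.

Suppose the pair is critical. Then $\pi_{r+1}$ is a bijective function of the content $\sigma\in\Sigma$ of cell $j$. Call $\sigma$ *good* if it gives progress exactly $r+1$. Otherwise, every cell addressed by $\pi_{r+1}$ is filled. At most half of all cells are filled, including $j$. By the arithmetic–geometric mean inequality across the $\ell$ tables, at most a $2^{-\ell}=p^{-4}$ fraction of the $\sigma$ are not good.

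Let $|u_{\rm g}\rangle$ be the restriction of $|u\rangle$ to good contents. On this block,

$$
E_j=h_j|u_{\rm g}\rangle\big(\langle\bot|-\langle u_{\rm g}|\big)+E_j',\qquad\|E_j'\|\le3\theta p^{-2}.
$$

Progress equals $r$ on $|\bot\rangle$ and $r+1$ on good contents. Therefore

$$
[\mathsf P,E_j]=h_j|u_{\rm g}\rangle\langle\bot|+[\mathsf P,E_j'] .
$$

For fixed $j$, the blocks belonging to different $\mathcal D$ are orthogonal. Summed over all $\ell p$ cells, the error terms have norm at most $6\ell pR\theta p^{-2}\le\theta$.

Group the main terms by the table containing $j$. Within one group, the source database determines $r$ and $\pi_r$, and hence $(j,\mathcal D)$. Each target database also determines $(j,\mathcal D)$, since its progress is exactly $r+1$ and $j$ is addressed by $\pi_r$. The terms in one group thus have mutually orthogonal domains and mutually orthogonal ranges, so their sum has norm at most $\theta$.

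There are $\ell$ groups. Hence (7) is at most $2(\ell+2)\theta\le10\sqrt{\nu/p}$. At the end of the algorithm,

$$
\Pr[\mathsf P=R]\le\frac{10q\sqrt{\nu/p}}{R}\le10\nu^{-3/2}.\tag{8}
$$

**Step 5. A correct transcript requires progress.** A proposed transcript determines the addresses it visits. The test that it is correct for $z$ is either zero or a product of at most $R\ell$ projectors $|\sigma\rangle\langle\sigma|$ on distinct cells.

Since $\|\mathsf S|\sigma\rangle-|\sigma\rangle\|=\sqrt{2/|\Sigma|}$, conjugating by $\mathsf S$ changes this product by at most $3R\ell|\Sigma|^{-1/2}=o(1)$ in norm. A database accepted by the unconjugated product has progress $R$. By (8), the success probability is $o(1)$.

**Step 6. A Boolean function.** We use the argument of [23]. For each subset $\mu$ of transcript positions, let $F_\mu$ be the product of those bits. Suppose every $F_\mu$ has a $q'$-query algorithm with error at most $1/3$.

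Run these algorithms controlled on a uniform superposition of $\mu$, multiply the phase by the answer, and uncompute. The result has overlap at least $1/3$ with the normalized state $\sum_\mu F_\mu(x)|\mu\rangle|0\rangle$. A Hadamard transform then returns the transcript with probability at least $1/9$, using $2q'$ queries. Steps 1–5 force $2q'>R\sqrt p/\nu^2$. ∎

## Appendix D. Hard robust-training instances

Throughout this appendix, put

$$
\gamma=\tau\sqrt m,\qquad \epsilon=\frac1{8\sqrt m},\qquad \rho'=1-\frac1\kappa\le\rho .
$$

### D.1 Realizing a switched system by a loss

Consider the system

$$
\sigma_t=\operatorname{sign}(K_tv_t+d_t),\qquad v_{t+1}=\rho'V_t(\sigma_t)v_t+f_t(\sigma_t),\qquad v_0=0.\tag{9}
$$

Assume that $V_t$ and $f_t$ are affine in $\sigma$, that $\|V_t(\sigma)\|\le1$ on $[-1,1]^m$, and that $\|K_t\|\le1$. Assume also that, along the run, $\|v_t\|\le\frac12$ and every entry of $K_tv_t+d_t$ has magnitude at least $\tau$.

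**Proposition D.1.** *Let $u=(u^{[0]},u^{[1]},u^{[2]})$, with superscripts taken modulo $3$, and set*

$$
\mathcal L_t(\delta,u)=\tfrac12\|u\|^2-\big\langle u^{[t+1]},\ \rho'V_t(\delta/\epsilon)u^{[t]}+f_t(\delta/\epsilon)\big\rangle+\big\langle\delta,\ K_tu^{[t]}+d_t\big\rangle .
$$

*With $u_0=0$, $\eta_{\delta,t}=3\epsilon$ and $\eta_{u,t}=1$, training (1) satisfies $\delta_{t+1}=\epsilon\sigma_t$ and*

$$
u_{t+1}^{[t+1]}=v_{t+1},\qquad u_{t+1}^{[t+2]}=0,\qquad u_{t+1}^{[t]}=-\epsilon K_t^\top\sigma_t .\tag{10}
$$

*Conditions (A1) and (A2) hold with $y_t=u_t$. The loss is affine in $\delta$ and $\kappa^{-1}$-strongly convex in $u$ for $\|\delta\|_\infty\le\epsilon$, and each attack step maximizes it exactly.*

*Proof.* By induction, $u_t^{[t]}=v_t$ and $u_t^{[t+1]}=0$. The middle term then contributes nothing to $\nabla_\delta\mathcal L_t$, so $g_t=K_tv_t+d_t$. The attack step is longer than $2\epsilon$, which gives $\delta_{t+1}=\epsilon\sigma_t$. This maximizes the affine function $\mathcal L_t(\cdot,u_t)$ on the cube. Computing $u_t-\nabla_u\mathcal L_t(\delta_{t+1},u_t)$ gives (10).

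The step matrix $B_t(\delta)$ has two nonzero blocks, $\rho'V_t$ and $\rho'V_t^\top$, in transposed positions. Its norm is at most $\rho'$, and the Hessian in $u$ is $I-B_t(\delta)$. Take $C_tu=K_tu^{[t]}$, so that $\hat g_t=g_t$ along the run. Finally, $\|u_t\|^2\le\frac14+\epsilon^2m<1$. ∎

### D.2 An instruction set

Divide $v$ into $m$ *lanes*, one for each attack coordinate. A lane has a data block indexed by bit strings, and $J$ further coordinates called registers. A register stores a bit $\sigma$ as the value $\sigma\epsilon/\sqrt J$.

Stored values shrink by $\rho'$ at each step. We use a value only within $\kappa/2$ steps of writing or loading it, so the accumulated factor is known and lies in $[\frac12,1]$.

In one step of (9), each lane can execute one of the following instructions.

1. **Load.** Erase the data block with $V_t$ and add $\epsilon$ to its coordinate $0$ with $f_t$.
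2. **Transform.** Apply a Hadamard gate to one index bit, or multiply the data block by a diagonal matrix whose entries are input bits or zero.
3. **Read.** Let $\sigma$ be the sign of a specified data coordinate, and overwrite a register with $\sigma$.
4. **Gate.** For stored bits $\sigma',\sigma''$, make the lane's gradient equal to $\epsilon(1-\sigma'-\sigma'')/(4\sqrt J)$. This needs two weights of magnitude at most $\frac12$. The sign of the gradient is the NAND of the two bits; overwrite a register with it. Constants are written in the same way.
5. **Shift.** Let $\sigma$ be the sign of a register. Apply $\frac{1+\sigma}2I+\frac{1-\sigma}2X_j$ to the data block, where $X_j$ flips index bit $j$.

In instructions 1 and 2, and in idle steps, the lane's gradient is the constant $\epsilon$. Overwriting a register means erasing it with $V_t$ and adding $\sigma\epsilon/\sqrt J$ with $f_t$. Only Shift makes $V_t$ depend on $\sigma$.

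Distinct lanes will read distinct coordinates at each step, so $\|K_t\|\le1$. Also $\|V_t(\sigma)\|\le1$ and $\|v_t\|^2\le2m\epsilon^2<\frac14$. Every instruction other than Read has margin at least $\epsilon/(4\sqrt J)$.

Both families use the same schedule. After initial idle steps, there are $E=\lfloor2T/\kappa\rfloor$ epochs of at most $\kappa/4$ steps each. In every epoch, each lane computes a Boolean function of fresh input bits and multiplies it into a running parity register, which is thereby rewritten.

A binary tree of gates then multiplies the $m$ lane parities in $O(\log 2m)$ steps. Since $m\le\tau^{-2}$, this takes less than $\kappa/4$ steps for large $C_0$.

In the next step, one lane reads the result $\sigma$ while $V_t=0$ and $f_t=\frac{1+\sigma}4\mathbf e_1+\frac{1-\sigma}4\mathbf e_2$. The last step is idle, with $K_t=0$. Choose the number of initial idle steps to make the total length $T$. By (10), after relabeling coordinates,

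$$
u_T\in\{\tfrac{\rho'}2\mathbf e_1,\ \tfrac{\rho'}2\mathbf e_2\},
$$

and $u_T$ reveals the overall parity.

### D.3 Reduction to bit queries

The input enters only through the diagonal matrices of instruction 2. Thus $B_t(\delta)$ is a known contraction times a diagonal sign matrix whose entries are input bits or $1$. The objects $C_t,c_t,d_t,y_0$ are known and have norm at most $1$. All matrices have at most two nonzero entries per row and column, at known positions.

Any query of (A3), or any sparse-access query, can therefore be simulated with $O(1)$ bit queries.

We use two published facts.

- Parity and majority on $j$ bits have $\mathsf Q=\Theta(j)$ [22].
- For partial Boolean functions composed on disjoint blocks, $\mathsf Q(f\circ g)=\Omega(\mathsf Q(f)\mathsf Q(g))$. This follows from $\mathsf Q=\Theta(\mathrm{ADV}^\pm)$ [24] and $\mathrm{ADV}^\pm(f\circ g)\ge\mathrm{ADV}^\pm(f)\,\mathrm{ADV}^\pm(g)$ [25, Lemma 6].

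Put $L=\lfloor\kappa/8\rfloor$. Below, $c>0$ is a small absolute constant, and $\gamma_0$ and $C_0$ are chosen after it.

### D.4 General coupling

Use the parameters of Appendix C, with $\nu$ maximal subject to $\epsilon\beta/4\ge\tau$. Since $\beta=1/(4\nu^{5/2}\sqrt p)$,

$$
\sqrt p=\Theta(\gamma^{-1}\nu^{-5/2}),\qquad \nu=O(\log(1/\gamma)).
$$

For small $\gamma_0$, $\nu$ is large enough for Proposition C.1. Put $R=\lfloor\min\{\sqrt p,\ c\kappa/\nu^3\}\rfloor$, which is at least $1$ for large $C_0$. Let $F$ be the function given by that proposition. Each data block has $N$ coordinates, and $J=O(b)$.

An epoch begins with a Load, Hadamard gates on all index bits, $L$ diagonal steps with fresh input bits, and Hadamard gates on all index bits again. Up to the known decay factor, the data block now holds $\epsilon\hat x$, where each $x_a$ is a parity of $L$ input bits. We restrict to inputs for which every such $x$ satisfies the promise of Appendix C.

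The lane then runs the chase, holding the pointer in registers. To read a cell, it uses $\nu$ Shifts to move the addressed cell to address zero, performs $b$ Reads, and undoes the Shifts. Gates accumulate the next pointer and the product $F$. A round takes $O(\ell b)=O(\nu^3)$ steps, so the epoch fits in $\kappa/4$ steps.

Each Read has margin at least $\epsilon\beta/4\ge\tau$, and the other instructions have larger margins. Proposition D.1 applies, and $u_T$ reveals $\mathrm{XOR}_{mE}\circ F\circ\mathrm{XOR}_L$. The number of queries is therefore

$$
\Omega\Big(mE\cdot\frac{R\sqrt p}{\nu^2}\cdot L\Big)
=\Omega\Big(\frac{mT}{\nu^8}\min\Big\{\frac\kappa\gamma,\frac1{\gamma^2}\Big\}\Big)
=\Omega\Big(\frac{Q_{\rm gen}}{\log^8(1/\tau)}\Big).
$$

The loss is cubic, and the model size is $n=3m(N+J)=\Theta(\nu^2/\tau^2)$.

### D.5 Additive coupling

Let $R$ be the largest power of two that is at most $c\min\{\kappa,\gamma^{-2}\}$. Let $N$ be the largest power of two with $\epsilon/(2N\sqrt R)\ge\tau$. Then $N\ge2$ and $N=\Theta(1/(\gamma\sqrt R))$. Index each data block by pairs $(r,a)$ with $0\le r<R$ and $0\le a<N$, and take $J=O(1)$.

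An epoch begins with a Load and Hadamard gates on all index bits. It then applies $L$ diagonal steps, with fresh input bits for $a\ne0$ and zeros for $a=0$, followed by Hadamard gates on the bits of $a$. Up to the decay factor, coordinate $(r,0)$ now holds

$$
\frac{\epsilon}{N\sqrt R}\sum_{a=1}^{N-1}x_{r,a},
$$

where each $x_{r,a}$ is a parity of $L$ input bits. The sum is odd, so reading this coordinate has margin at least $\tau$. The lane reads all $R$ such coordinates and multiplies their signs in $O(R)$ steps. The epoch again fits in $\kappa/4$ steps.

No Shift is used. The coupling is therefore additive, and the loss is quadratic in $(\delta,u)$. The final parameter vector reveals $\mathrm{XOR}_{mER}\circ\mathrm{MAJ}_{N-1}\circ\mathrm{XOR}_L$, so the number of queries is

$$
\Omega(mER\cdot N\cdot L)=\Omega\big(mT\sqrt R/\gamma\big)=\Omega(Q_{\rm add}).
$$

Here $n=3m(RN+J)=O(\tau^{-2})$. This completes the proof of Theorem 1. ∎
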